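# Exact High-Probability Regret Asymptotics for Bandit Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, the smallest regret that can be guaranteed *with probability* $1-\delta$ against an *adaptive* adversary in bandit online linear optimization. For losses in $[0,1]$, decision sets of fixed affine dimension $d\ge2$, and fixed $\delta\le1/2$, it is $(1+o(1))(d-1)\sqrt{(T\ln T)/2}$. More generally, we find the exact asymptotics whenever $\ln(1/\delta)\le T^{o(1)}$. The answer changes form at $\ln(1/\delta)=\frac14d(d-1)(d-2)\ln T$. This sharpens the bounds of Bartlett et al. [5] and of Zimmert and Lattimore [19], and a matching lower bound shows that the leading term cannot be improved.

## 1 Introduction

In bandit online linear optimization, a player picks points $x_1,\dots,x_T$ from a known set $D\subset\mathbb R^n$ while an adversary picks loss vectors $L_1,\dots,L_T$. After round $t$ the player learns only the number $L_t^\dagger x_t$. Its *regret* is

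$$R=\sum_{t=1}^TL_t^\dagger x_t-\min_{x\in D}\sum_{t=1}^TL_t^\dagger x .$$

An *adaptive* adversary may react to all earlier moves. We ask how small $R$ can be made against such an adversary with probability $1-\delta$.

Dani et al. [8] obtained expected regret $n^{3/2}\sqrt T$, up to logarithms, against oblivious adversaries, and Bubeck et al. [6] reduced this to $O(n\sqrt{T\ln T})$. Using the optimistic estimates of Auer et al. [2], Bartlett et al. [5] proved the high-probability bound $O(n^{3/2}\sqrt T\ln(nT/\delta))$ against adaptive adversaries. Lee et al. [13] gave an efficient algorithm with a larger power of $n$. The best general bound we know of is the $O(\sqrt{nT\ln(|D|/\delta)})$ of Zimmert and Lattimore [19], which becomes $O(\sqrt{nT(n\ln T+\ln(1/\delta))})$ after discretization. Recent papers treat corrupted feedback [9] and the centered Euclidean ball [15].

The known lower bounds include $\Omega(n\sqrt T)$ [8, 18] and $\Omega(\sqrt{nT\ln(1/\delta)})$ [11]. Bacchiocchi et al. [4] match the finite-set bound of [19] up to a constant factor for $m$-sets. An extra logarithmic factor in $T$ is known to be necessary when the decision set changes between rounds [14]. These results leave open the order of growth in $T$ for a fixed set, as well as the constant.

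We settle both. The upper bound uses exponential weights with an optimistic correction, as in [5, 19], with two changes. The correction is an unbiased estimate of the variance. Also, a decision is discarded once it falls far behind. If a discarded decision recovers, an auxiliary learner earns enough negative regret to pay for the rest of the game. Shrinking regions and compensation by negative regret were used earlier by Bubeck et al. [7] and, in another form, in [13].

The lower bound uses an adversary that zooms in on a paraboloid while keeping the player's observations close to pure noise. Its recursion adapts the feedback code of Schalkwijk and Kailath [17].

Our result is asymptotic in $T$ for each fixed dimension. Like that of [5], our algorithm enumerates a set whose size is exponential in the dimension.

## 2 Preliminaries

The set $D$ is compact, and $L_t^\dagger x\in[0,1]$ for all $x\in D$. The *dimension* $d\le n$ of $D$ is that of its affine hull. Let $\mathcal R_d(T,\delta)$ be the infimum of all $r$ such that, on every $D$ of dimension $d$, some player ensures $\Pr(R>r)\le\delta$ against every adaptive adversary. Allowing the adversary to randomize changes nothing, since its random seed can be fixed by averaging.

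Throughout, $d\ge2$ is fixed, $T$ is large, and

$$k=d-1,\qquad \Lambda=\tfrac k4\ln T,\qquad H=\ln(1/\delta)\le T^{o(1)}.$$

We write $a\lesssim b$ for $a\le T^{o(1)}b$. All estimates are uniform over decision sets, players and adversaries. Implied constants may depend on the fixed parameters, except that those in $O(\sqrt\epsilon)$ and $O(\rho)$ depend only on $d$. The symbol $\mathbb E_t$ denotes expectation given the past at the start of round $t$.

The proofs use the affine losses $\ell_t(x)=2L_t^\dagger x-1\in[-1,1]$, whose regret is $2R$.

Every finite subset of a vector space contains a *barycentric spanner* [3]. This is a basis of its span in which all its elements have coefficients in $[-1,1]$.

We also use a theorem of Naszódi, Nazarov and Ryabogin [16]. If $K\subset\mathbb R^d$ is a convex body with centroid $0$ and $0<a<1/2$, then some polytope with at most $e^{O(d)}a^{-(d-1)/2}$ vertices lies between $(1-a)K$ and $K$. Applying Carathéodory's theorem to its vertices, we see that every compact $A$ of dimension $d$ has a subset $A'$ of dimension $d$ and size $O(a^{-k/2})$ such that

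$$\min_{A'}f\le\min_Af+a\,(\max_Af-\min_Af)\quad\text{for all affine }f. \tag{1}$$

We call $A'$ an *$a$-net* of $A$.

Finally, we use Theorem 1 of [5] as a black box. For $D\subset[-1,1]^n$, $n\ge2$, $T'\ge4$ and $\delta'\le1/e$, their algorithm GEOMETRICHEDGE.P has regret $O(n^{3/2}\sqrt{T'}\ln(nT'/\delta'))$ over $T'$ rounds with probability at least $1-4\delta'$, against any adaptive adversary. The bound also holds at a stopping time, since later losses can be replaced by zero.

## 3 Algorithm and Main Result

Define

$$\Phi=\max_{0\le h\le H}\Big[k\big(\sqrt\Lambda+\sqrt{\Lambda+h}\big)^2+d(H-h)\Big]
=\begin{cases}k\big(\sqrt\Lambda+\sqrt{\Lambda+H}\big)^2,&H\le(k^2-1)\Lambda,\\ d(H+d\Lambda),&\text{otherwise.}\end{cases} \tag{2}$$

The two expressions agree because the bracket is concave in $h$ and stationary at $h=(k^2-1)\Lambda$.

In the first case set $\eta=\sqrt{2\Lambda/(kT)}$ and $\lambda=\sqrt{2(\Lambda+H)/(kT)}$. In the second set $\lambda=\sqrt{2(H+d\Lambda)/(dT)}$ and $\eta=\lambda/k$. In both cases $\eta,\lambda=T^{-1/2+o(1)}$, and

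$$d\lambda\le k(\eta+\lambda),\qquad \frac\Lambda\eta+\frac{\Lambda+H}\lambda+\frac{kT(\eta+\lambda)}2=\sqrt{2T\Phi}. \tag{3}$$

Fix $\epsilon\in(0,1/100)$ and put

$$\gamma=T^{-\epsilon},\quad p=1-2\gamma,\quad \Gamma=\frac{\sqrt T}{\ln T},\quad G_j=T^{1/2+j\epsilon},\quad P=H+\ln T,\quad \eta_0=\sqrt{\epsilon\Lambda/T}.$$

Let $V$ be a $T^{-1/2}$-net of $D$, and let $V_0$ be a $\frac12T^{-7\epsilon}$-net of $V$. Then $\ln|V|\le\Lambda+O(1)$ and $\ln|V_0|\le14\epsilon\Lambda+O(1)$.

We use barycentric coordinates with respect to a simplex of largest volume with vertices in $V$. Thus $V\subset[-1,1]^{d+1}$, the standard basis lies in $V$, and $\mathbf 1^\dagger x=1$ on $V$. Affine functions are identified with vectors through $f(x)=f^\dagger x$.

**Algorithm 3.1: FOCUSEDHEDGE**

Set $\mathbf B_1=G_2^2\mathbf I$ and begin the first epoch. For $t=1,\dots,T$:

1. Let $w_t(x)=\sqrt{x^\dagger\mathbf B_tx}$ and $F_t=\{x\in V:w_t(x)\le G_3\}$. The round belongs to the *coarse* phase if $\max_Vw_t\le G_7$, and to the *fine* phase otherwise.

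2. If an epoch is beginning, use a barycentric spanner of $\{xx^\dagger/w_t(x):x\in V\}$ to choose points $b_i\in V$ with
$$\frac{xx^\dagger}{w_t(x)}=\sum_ic_i(x)\frac{b_ib_i^\dagger}{w_t(b_i)},\qquad|c_i(x)|\le1\quad(x\in V).$$
Also start a new copy of GEOMETRICHEDGE.P on $V$ with horizon $\lceil4\gamma T\rceil$.

3. Let $q_t(x)\propto\exp(-\eta'\sum_s\widetilde\ell_s(x))$ on $F_t\cap V'$, where $s$ ranges over earlier rounds of the current phase. Here $(V',\eta')$ is $(V_0,\eta_0)$ in the coarse phase and $(V,\eta)$ in the fine phase.

4. With probability $p$, draw $x_t\sim q_t$ (a *main* round). With probability $\Gamma/w_t(b_i)$, play $b_i$ (a *probe* round). Otherwise let the current copy play, and give it the feedback (an *auxiliary* round).

5. Let $\mathbf Q_t=\sum_xq_t(x)xx^\dagger$ and $\mathbf C_t=p\mathbf Q_t+\sum_i\Gamma b_ib_i^\dagger/w_t(b_i)$. Set $\widehat\ell_t=0$ in an auxiliary round and $\widehat\ell_t=\ell_t(x_t)\mathbf C_t^{-1}x_t$ otherwise. Set $\kappa_t(x)=c_i(x)w_t(x)/\Gamma$ if probe $i$ was drawn, and $\kappa_t(x)=0$ if no probe was drawn. Put
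$$\widehat v_t(x)=\widehat\ell_t(x)^2-\kappa_t(x)\ell_t(x_t)^2,\qquad \widetilde\ell_t(x)=\widehat\ell_t(x)-\tfrac\lambda2\widehat v_t(x).$$

6. Let $\widehat S_t=\sum_{s\le t}\widehat\ell_s$ and $e_t(x)=P^2T^{1/4}\sqrt{w_t(x)}$. Define the affine function $\phi_t=\widehat S_t-\min_V(\widehat S_t+e_t)$.

7. If $\phi_t(x)>w_t(x)$ for some $x\in V$, set $\mathbf B_{t+1}=\mathbf B_t+\phi_t\phi_t^\dagger$ and end the epoch. Otherwise set $\mathbf B_{t+1}=\mathbf B_t$.

8. If some $x\in V\setminus F_{t+1}$ has $\phi_t(x)\le2e_t(x)$, raise an *alarm*: leave the loop and give all remaining rounds to a new copy of GEOMETRICHEDGE.P on $V$ with horizon $T$.

All copies use $\delta'=\delta/T$ and play arbitrarily beyond their horizons. The algorithm *gives up*, and plays arbitrarily from then on, if the support in step 3 is empty or if $\max_V|\phi_t|>3T$ in step 6. The probes have total probability $O(T^{-2\epsilon})$. The probability of an auxiliary round therefore lies in $[\gamma,2\gamma]$, and it is constant within an epoch.

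**Theorem 1** *Fix $d\ge2$, and let $\delta=\delta_T\le1/2$ satisfy $\ln(1/\delta)\le T^{o(1)}$. Then*

$$\mathcal R_d(T,\delta)=(1+o(1))\sqrt{T\Phi/2}.$$

*More precisely:*

*(a) For all large $T$, on every $D$ of dimension $d$ and against every adaptive adversary, Algorithm 3.1 has $R\le(1+O(\sqrt\epsilon))\sqrt{T\Phi/2}$ with probability at least $1-\delta$.*

*(b) For every small $\rho>0$ there is a set $D\subset[-1,1]^{d+1}$ of dimension $d$ with the following property. For all large $T$ and every player, some adaptive adversary forces $R\ge(1-O(\rho))\sqrt{T\Phi/2}$ with probability greater than $\delta$.*

In particular, the value is asymptotic to $(d-1)\sqrt{(T\ln T)/2}$ when $H=o(\ln T)$, and to $\sqrt{dTH/2}$ when $H/\ln T\to\infty$.

## 4 Concentration for Martingales

The next lemma is the consequence of Freedman's inequality [10] proved in [5, Lemma 2].

**Lemma 2** *Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le b$, and let $\sigma_t^2$ be the sum of the first $t$ conditional variances. For $T\ge4$ and $\delta'<1/e$,*

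$$\Pr\Big(\sum_tX_t>4\sigma_T\sqrt{\ln(1/\delta')}+2b\ln(1/\delta')\Big)\le\delta'\log_2T.$$

A union bound over sequences, signs and initial segments gives the form we need.

**Lemma 3** *Given $T^{O(1)}$ such sequences, with probability at least $1-\delta/T$ each satisfies $|\sum_{s\le t}X_s|=O(\sigma_t\sqrt P+bP)$ for every $t\le T$.*

Note that $P\lesssim1$.

## 5 Analysis

This section proves Theorem 1(a). Let $\tau$ be the last round played inside the loop. Write

$$S_t=\sum_{s\le t}\ell_s,\qquad\Delta_t(x)=S_t(x)-\min_VS_t,$$

and let $x^*$ minimize $S_\tau$ over $V$. The functions $w_t$ are nondecreasing in $t$ and at least $G_2/\sqrt{d+1}$ on $V$. Hence the sets $F_t$ shrink, and the coarse phase precedes the fine phase.

**Lemma 4** *There are $O(\ln T)$ epochs. For $t\le\tau$ and $x\in V$:*

1. *$w_t(x)\lesssim T$ and $\mathbf C_t\succeq\Gamma xx^\dagger/w_t(x)$.*
2. *$\mathbb E_t\widehat\ell_t(x)=\ell_t(x)$, $\ \mathbb E_t\widehat\ell_t(x)^2\le w_t(x)/\Gamma$, and $|\widehat\ell_t(x)|\lesssim\sqrt{w_t(x)}$.*
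3. *$\mathbb E_t\widehat v_t(x)=\operatorname{Var}_t\widehat\ell_t(x)$.*
4. *If $x\in F_t$, then $|\widehat\ell_t(x)|,|\widetilde\ell_t(x)|\le T^{1/4+2\epsilon}$, $\ \mathbb E_t\widehat\ell_t(x)^2\le T^{4\epsilon}$, $\ |\widehat v_t(x)|\le T^{1/2+4\epsilon}$, and $\mathbb E_t\widehat v_t(x)^2\le T^{1/2+8\epsilon}$.*

**Proof:** We count epochs by determinant doubling, as in [1]. At an update, Cauchy–Schwarz gives $\phi_t^\dagger\mathbf B_t^{-1}\phi_t>1$, so the determinant at least doubles. The trace grows by $O(T^2)$. Thus there are $O(\ln T)$ updates, and $w_t\lesssim T$. The matrix inequality follows from $c_i(x)\le1$.

Consequently $x^\dagger\mathbf C_t^{-1}x\le w_t(x)/\Gamma$. Since $\mathbf C_t=\mathbb E_t[\mathbb 1\{\text{main or probe}\}x_tx_t^\dagger]$, part 2 follows, using Cauchy–Schwarz for its last claim. Part 3 follows from

$$\mathbb E_t\big[\kappa_t(x)\ell_t(x_t)^2\big]=w_t(x)\sum_ic_i(x)\frac{\ell_t(b_i)^2}{w_t(b_i)}=\ell_t(x)^2.$$

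For $x\in F_t$, both $|\kappa_t(x)|$ and $\mathbb E_t\widehat\ell_t(x)^2$ are $\lesssim T^{3\epsilon}$. Therefore $|\widehat v_t(x)|\lesssim T^{1/2+3\epsilon}$ and $\mathbb E_t|\widehat v_t(x)|\lesssim T^{3\epsilon}$, which gives part 4. ∎

### 5.1 High Confidence Bounds

We apply Lemma 3 below to $O(|V|)$ sequences, all stopped at $\tau$. From now on we assume that its conclusion holds for them, and that every copy of GEOMETRICHEDGE.P meets its guarantee. That guarantee applies because, once all other randomness is fixed, a copy faces an adaptive adversary on its own rounds. These assumptions fail with probability at most $\delta/2$.

**Lemma 5** *The algorithm does not give up. For $t\le\tau$ and $x\in V$:*

1. *If $\Delta_t(x)\le\sqrt T$, then $x\in F_t$.*
2. *$|\phi_t(x)-\Delta_t(x)|\lesssim T^{-\epsilon/2}w_t(x)$.*
3. *$\Delta_t(x)\le2w_t(x)$.*

**Proof:** The martingale $\widehat S_t(x)-S_t(x)$ has $\sigma_t^2\le Tw_t(x)/\Gamma$ and increments $\lesssim\sqrt T$. Lemma 3 gives $|\widehat S_t(x)-S_t(x)|\le e_t(x)$. Hence, if $x_t^*$ minimizes $S_t$ over $V$,

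$$-e_t(x)\le\Delta_t(x)-\phi_t(x)\le e_t(x)+2e_t(x_t^*). \tag{4}$$

If step 8 of round $t$ raises no alarm, it follows that

$$\Delta_t(x)>e_t(x)>\sqrt T+2\qquad\text{for all }x\in V\setminus F_{t+1}. \tag{5}$$

Gaps change by at most $2$ per round and $F_1=V$, so part 1 holds.

In particular $x_t^*\in F_t$, so $e_t(x_t^*)\lesssim T^{-\epsilon/2}G_2$. Also $e_t(x)\lesssim T^{-\epsilon}w_t(x)$. Now (4) gives part 2. Step 7 ensures $\phi_{t-1}(x)\le w_t(x)$, so part 3 follows from part 2 at time $t-1$. It is trivial for $t=1$.

By part 2, $\max_V|\phi_t|\le2T+o(T)$. If round $t$ is coarse, part 3 and (1) provide a point of $V_0$ with $\Delta_t\le\sqrt T$. In any case $V$ contains such a point. By (5), the support in round $t+1$ is nonempty. ∎

Define the largest recovery of any decision by

$$K=\max_{x\in V}\max_s\big(\Delta_s(x)-\Delta_\tau(x)\big)\ge0,$$

where $s$ ranges over $0$ and the update times up to $\tau$.

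**Lemma 6** *The sum of $\ell_t(x_t)-\ell_t(x^*)$ over probe and auxiliary rounds is at most $O(\sqrt T)-\gamma K/2$. If an alarm is raised, then $\gamma K\ge T^{1/2+\epsilon}$.*

**Proof:** The indicator of each type of round has conditional variance $O(\gamma)$. By Lemma 3, replacing the sampled sums below by their sums of conditional means, for all comparators in $V$ at once, costs $\lesssim\sqrt{\gamma T}$. This is $o(\sqrt T)$. The same lemma shows that no copy exceeds its horizon.

Consider an epoch $(s,s']$. By Lemma 5,

$$\sum_{s<t\le s'}\big(\ell_t(b_i)-\ell_t(x^*)\big)\le\Delta_{s'}(b_i)+\Delta_s(x^*)\le2w_{s'}(b_i)+K.$$

Multiply by $\Gamma/w_{s'}(b_i)$ and sum over probes and epochs. The probes contribute $O(\sqrt T+T^{-2\epsilon}K)$.

Up to an error $\lesssim\sqrt{\gamma T}$, the auxiliary rounds of the epoch contribute at most

$$\gamma\Big(\min_V(S_{s'}-S_s)-(S_{s'}-S_s)(x^*)\Big).$$

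Here we used that the bracket is nonpositive and that the sampling probability is at least $\gamma$. For any $x$ and $s$ in the definition of $K$, the epoch minima sum to at most

$$\min_VS_s+S_\tau(x)-S_s(x)=S_\tau(x^*)+\Delta_\tau(x)-\Delta_s(x).$$

Thus the auxiliary rounds contribute at most $-\gamma K+o(\sqrt T)$, which proves the first claim.

Suppose that $x$ triggers an alarm, and let $w=w_{\tau+1}(x)>G_3$. Lemma 5 gives $\Delta_\tau(x)\lesssim T^{-\epsilon/2}w$. On the other hand, $w^2=G_2^2|x|^2+\sum_s\phi_s(x)^2$, where the sum is over $O(\ln T)$ update times. So $|\phi_s(x)|=\Omega(w/\sqrt{\ln T})$ for one of them, and by Lemma 5 the same holds for $\Delta_s(x)$. Hence $K=\Omega(G_3/\sqrt{\ln T})$. ∎

### 5.2 Potential Function Analysis

Let $\bar x_t$ be the mean of $q_t$, and define

$$Y_t=\mathbb 1\{\text{main}\}\ell_t(x_t)-p\widehat\ell_t(\bar x_t),$$
$$U_t=\sum_xq_t(x)\widehat v_t(x),\qquad U'_t=\sum_xq_t(x)\big(\widetilde\ell_t(x)-\widehat\ell_t(\bar x_t)\big)^2.$$

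The next lemma shows that the fine phase has one dimension fewer to pay for.

**Lemma 7** *We have $\mathbb E_tY_t=0$ and $\mathbb E_tY_t^2\le2\gamma$. Both $\mathbb E_tU_t$ and $\mathbb E_tU'_t$ are at most $d+o(1)$ in coarse rounds, and at most $k+o(1)$ in fine rounds.*

**Proof:** The first claim follows from unbiasedness. Since $\mathbf 1^\dagger\bar x_t=1$ and $\mathbf 1^\dagger\mathbf C_t\mathbf 1\le1$, we have $\bar x_t^\dagger\mathbf C_t^{-1}\bar x_t\ge1$. Bounding $\ell_t(x_t)^2$ by $1$ and expanding the square gives

$$\mathbb E_tY_t^2\le p-p^2\bar x_t^\dagger\mathbf C_t^{-1}\bar x_t\le2\gamma.$$

By the triangle inequality in $L^2$, it follows that $\mathbb E_t\widehat\ell_t(\bar x_t)^2\le\sum_xq_t(x)\ell_t(x)^2+o(1)$. Moreover,

$$\mathbb E_t\sum_xq_t(x)\big(\widehat\ell_t(x)-\widehat\ell_t(\bar x_t)\big)^2\le\operatorname{tr}\big((\mathbf Q_t-\bar x_t\bar x_t^\dagger)\mathbf C_t^{-1}\big)\le\operatorname{tr}(\mathbf Q_t\mathbf C_t^{-1})-1.$$

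All $d+1$ eigenvalues of $\mathbf Q_t\mathbf C_t^{-1}$ are at most $1/p$. By parts 3 and 4 of Lemma 4, both expectations in the statement are therefore at most $\operatorname{tr}(\mathbf Q_t\mathbf C_t^{-1})-1+o(1)\le d+o(1)$.

In a fine round, let $f$ be a unit eigenvector of $\mathbf B_t$ for its largest eigenvalue $\beta^2$. Then $\beta=\Omega(G_7)$. On $F_t$ we have $|f^\dagger x|\le G_3/\beta$. Part 1 of Lemma 4, applied to the standard basis, gives $f^\dagger\mathbf C_tf\ge\Gamma/((d+1)\beta)$. Hence

$$\frac{f^\dagger\mathbf Q_tf}{f^\dagger\mathbf C_tf}=O\Big(\frac{G_3^2}{\Gamma G_7}\Big)\lesssim T^{-\epsilon}.$$

So one of the eigenvalues is $o(1)$. ∎

For $(x',x'')\in V_0\times V$, let $z_t=x'$ in coarse rounds and $z_t=x''$ in fine rounds.

**Lemma 8** *With probability at least $1-\delta/2$, every pair with $z_t\in F_t$ for all $t\le\tau$ satisfies*

$$\sum_{t\le\tau}\big(\widetilde\ell_t(z_t)-\ell_t(z_t)\big)\le\lambda^{-1}\ln\big(4|V_0||V|/\delta\big).$$

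**Proof:** Fix a pair. Let $X_t$ be the summand if $t\le\tau$ and $z_t\in F_t$, and let $X_t=0$ otherwise. In the first case write $v=\operatorname{Var}_t\widehat\ell_t(z_t)$. Lemma 4 gives

$$\mathbb E_tX_t=-\lambda v/2,\qquad|\mathbb E_tX_t^2-v|+\lambda\mathbb E_t|X_t|^3\lesssim T^{-1/4+6\epsilon},\qquad\lambda|X_t|=o(1).$$

By Taylor expansion, $\mathbb E_te^{\lambda X_t}\le1+\lambda^2T^{-1/8}$. Hence $\mathbb E\exp(\lambda\sum_tX_t)\le2$. Markov's inequality and a union bound finish the proof. ∎

Let $\tau_0\le\tau$ be the last coarse round. By (1) and Lemma 5, some $x'\in V_0$ has $\Delta_{\tau_0}(x')\le\sqrt T$. Take this $x'$ and $x''=x^*$. Then $z_t\in F_t$ for all $t\le\tau$, and $\sum_{t\le\tau}\ell_t(z_t)\le S_\tau(x^*)+\sqrt T$.

Consider a phase with parameters $(V',\eta')$. Since $e^{-a}\le1-a+(1+o(1))a^2/2$ for $a=o(1)$, centering at $\widehat\ell_t(\bar x_t)$ gives

$$\ln\sum_xq_t(x)e^{-\eta'\widetilde\ell_t(x)}\le-\eta'\Big(\widehat\ell_t(\bar x_t)-\frac\lambda2U_t\Big)+(1+o(1))\frac{\eta'^2}2U'_t.$$

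Discarding points only lowers the total weight, and the comparator is not discarded. Summing over the phase therefore yields

$$\sum_t\big(\widehat\ell_t(\bar x_t)-\widetilde\ell_t(z_t)\big)\le\frac{\ln|V'|}{\eta'}+\frac\lambda2\sum_tU_t+(1+o(1))\frac{\eta'}2\sum_tU'_t.$$

Both $U_t$ and $U'_t$ are $O(T^{1/2+4\epsilon})$ in absolute value, with conditional second moments $O(T^{1/2+8\epsilon})$. By Lemma 3, their sums are within $o(T)$ of the sums of their conditional means. Add the two phases and apply Lemmas 7 and 8:

$$\begin{aligned}\sum_{t\le\tau}\big(\widehat\ell_t(\bar x_t)-\ell_t(x^*)\big)\le{}&\frac\Lambda\eta+\frac{\Lambda+H}\lambda+\frac{d\lambda\tau_0+k(\eta+\lambda)(\tau-\tau_0)}2\\&+\Big(\frac1{\eta_0}+\frac1\lambda\Big)\ln|V_0|+\frac{\eta_0dT}2+o(\sqrt{T\Phi}).\end{aligned}$$

By (3), the right side is at most $(1+O(\sqrt\epsilon))\sqrt{2T\Phi}$.

The regret against $x^*$ in main rounds equals $p$ times the left side, plus

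$$\sum_{t\le\tau}Y_t-\sum_{t\le\tau}(\mathbb 1\{\text{main}\}-p)\ell_t(x^*).$$

These two sums are $o(\sqrt T)$ by Lemmas 3, 4 and 7. Together with Lemma 6, we obtain

$$\sum_{t\le\tau}\ell_t(x_t)-\min_VS_\tau\le(1+O(\sqrt\epsilon))\sqrt{2T\Phi}-\gamma K/2.$$

If there is no alarm, then $\tau=T$. Otherwise the remaining rounds add regret $\lesssim\sqrt T$, which the last term absorbs by Lemma 6. Passing from $V$ to $D$ costs at most $2\sqrt T$. Dividing by two proves Theorem 1(a). ∎

## 6 The Lower Bound

Auxiliary symbols from Sections 3 and 5 are reused here with new meanings.

Fix points $o_0,\dots,o_d\in\mathbb R^k$ of norm at most $1/2$ whose lifts $(o_i,|o_i|^2)$ are affinely independent. Let

$$D=\{(u,|u|^2,1):|u-o_i|\le\rho\text{ for some }i\}.$$

We identify a decision with its component $u$. Let $\chi_0,\dots,\chi_d$ be the barycentric coordinates with respect to the lifted points. On the ball around $o_j$ we have $\chi_i=\mathbb 1\{i=j\}+O(\rho)$.

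We first need bounded noise with nearly the least possible Fisher information. The perturbation below appears, with uniform noise, in [4].

**Lemma 9** *There are a random variable $\xi$, a bounded function $\omega$ with $\mathbb E\omega(\xi)=1$, and $b_0>0$ such that the following holds for $|b|\le b_0$. The variable $\xi+b\omega(\xi)$ has a density $p_b$ on $(-1,1)$. The function $l(b,y)=\ln(p_b(y)/p_0(y))$ is smooth on $[-b_0,b_0]\times[-1,1]$. With primes denoting derivatives in $b$,*

$$\mathbb E_{p_b}l'=0,\qquad\mathcal I(b):=\mathbb E_{p_b}(l')^2=-\mathbb E_{p_b}l''\le1+\rho.$$

**Proof:** Let $a=\rho/4$ and $p_0(y)\propto(1-y^2)^{a-1}$, so that $\mathbb E\xi^2=1/(2a+1)$. Put $\omega(y)=\frac{2a+1}{2a}(1-y^2)$ and $c=\frac{2a+1}{2a}b$. For $|c|\le1/4$, the map $\xi\mapsto y=\xi+c(1-\xi^2)$ is a diffeomorphism of $[-1,1]$, and

$$\frac{p_b(y)}{p_0(y)}=\frac{\big[(1-c(1+\xi))(1+c(1-\xi))\big]^{1-a}}{1-2c\xi}.$$

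This ratio is smooth and positive, so the identities follow by differentiating $\int p_b=1$. Finally $l'(0,y)=(2a+1)y$, so $\mathcal I(0)=1+\rho/2$. Choose $b_0$ by continuity. ∎

Our adversaries choose an affine *signal* $s_t$ on $D$ with $\sup_D|s_t|\le T^{-\rho/5}$. They then play

$$\ell_t=\xi_t+\omega(\xi_t)s_t,$$

where $\xi_t$ is a fresh copy of $\xi$. The function $(1+\ell_t)/2$ is a linear loss on $D$ with values in $[0,1]$. The observation $y_t=\ell_t(u_t)$ has conditional density $p_{s_t(u_t)}$.

Apply the Hoeffding–Azuma inequality to $\sum_t(\omega(\xi_t)-1)s_t(u_t)$ and to the sums $\sum_t(\omega(\xi_t)-1)s_t(o_i)$. Except with probability $\exp(-\Omega(T^{2\rho/5}))=o(\delta)$,

$$2R\ge\max_{u\in D}\sum_t\big(s_t(u_t)-s_t(u)\big)-O(\sqrt T). \tag{6}$$

It therefore suffices to force regret in the signals. We regard the player as a rule giving the law of $u_t$ from its earlier moves and observations. An adversary designed for this player can compute that law before each round.

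### 6.1 Hiding a Good Vertex

The first construction is a change of measure of the kind used in [11].

**Lemma 10** *Let $N=\Theta(T)$, and let $h\to\infty$ with $h\le T^{o(1)}$. For every player there are an index $i$ and signals for $N$ rounds such that, with probability at least $2e^{-h}$,*

$$\sum_{t\le N}\big(s_t(u_t)-s_t(u)\big)\ge(1-O(\rho))\sqrt{2dNh}\qquad\text{whenever }|u-o_i|\le\rho.$$

**Proof:** Let $\mathbb Q$ be the law of the moves and observations when all signals vanish. Since $\sum_i\chi_i=1$, for some $i$ the event $\mathcal A=\{\sum_t\chi_i(u_t)\le N/(d+1)\}$ has $\mathbb Q$-probability at least $1/(d+1)$. Let $\mathbb P$ be the law under the constant signal

$$s=\theta\,(1-(d+1)\chi_i),\qquad\theta=(1-c\rho)\sqrt{2h/(dN)},$$

where $c$ depends only on $d$. On $\mathcal A$ the sum in the statement is at least $\theta N(d-O(\rho))$. Since $\chi_i^2=\chi_i+O(\rho)$, on $\mathcal A$ we also have $\sum_ts(u_t)^2\le\theta^2N(d+O(\rho))$. Now

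$$\ln\frac{d\mathbb P}{d\mathbb Q}=\sum_ts(u_t)l'(0,y_t)+\frac12\sum_ts(u_t)^2l''(0,y_t)+O(N\theta^3).$$

Under $\mathbb Q$ this equals $-\frac12\mathcal I(0)\sum_ts(u_t)^2$, plus a martingale of variance $O(h)$, plus $o(1)$. If $c$ is large enough, it is at least $-(1-\rho)h$ on a subset of $\mathcal A$ of $\mathbb Q$-probability at least $1/(d+1)-o(1)$. Hence $\mathbb P(\mathcal A)\ge2e^{-h}$. ∎

### 6.2 Zooming In

**Lemma 11** *Fix $\vartheta\ge0$ and an index $i$, and let $N=\Theta(T)$ with $N\le T$. For every player there are adaptive signals for $N$ rounds such that, with probability at least $(1-o(1))e^{-\vartheta\Lambda}$, some $u^*$ with $|u^*-o_i|\le\rho$ satisfies*

$$\sum_{t\le N}\big(s_t(u_t)-s_t(u^*)\big)\ge(1-O(\rho))\big(1+\sqrt{1+\vartheta}\big)\sqrt{2kN\Lambda}.$$

**Proof:** For $g>0$ let $\sigma=1+\sqrt\vartheta/g$. Writing $g=\tan\psi$, we have

$$\frac{2\sigma g^2}{1+g^2}=1-\cos2\psi+\sqrt\vartheta\sin2\psi.$$

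We can therefore fix $g$ so that this quantity is at least $(1-\rho)(1+\sqrt{1+\vartheta})$. Put

$$\nu=\frac{(1-\rho)\ln T}{2N},\qquad\mu=g^2\nu,\qquad\alpha=\sqrt{1-\mu},\qquad\beta=\sqrt{1-\nu},$$
$$\theta=\frac{2g\sigma\sqrt\mu}{1+g^2},\qquad r_t=T^{-\rho/8}\beta^{t-1}.$$

Then $r_t^2=\Omega(T^{-1/2+\rho/4})$ for $t\le N$.

*The adversary.* It keeps a center $m_t$ and a hidden vector $h_t$ in $\mathbb R^k$, starting from $m_1=o_i$ and $h_1\sim\mathcal N(0,\mathbf I)$. Write $a_t(u)=(u-m_t)/r_t$, $a_t=a_t(u_t)$ and $b_t=\theta|a_t|^2/2$. From the law of the player's next move it computes

$$\mathbf A_t=\big((1+\rho)\mathbb E_t[a_ta_t^\dagger]+\rho\mathbf I\big)^{-1/2},\qquad\mathbf N_t=\mathbf I-\mathbb E_t\big[\mathcal I(b_t)\mathbf A_ta_ta_t^\dagger\mathbf A_t\big].$$

We have $b_t\lesssim T^{-\rho/4}$, so Lemma 9 gives $0\preceq\mathbf N_t\preceq\mathbf I$. The signal is

$$s_t(u)=\frac\theta2|a_t(u)|^2+\sigma\sqrt\mu\,h_t^\dagger\mathbf A_ta_t(u).$$

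It is affine on $D$. It is replaced by zero if $\sup_D|s_t|>T^{-\rho/5}$.

After the round, the adversary draws $Z_t\sim\mathcal N(\sigma\sqrt\mu\,\mathbf N_t^{1/2}h_t,\mathbf I)$ and sets

$$\zeta_t=l'(b_t,y_t)\mathbf A_ta_t+\mathbf N_t^{1/2}Z_t,$$
$$m_{t+1}=m_t-r_t\sqrt\nu\,\zeta_t,\qquad\alpha h_{t+1}=h_t-\sqrt\mu\,\zeta_t. \tag{7}$$

We take $u^*=m_{N+1}$. Let $\mathbb P$ be the joint law of $h_1$ and the *record* $(u_t,y_t,Z_t)_{t\le N}$.

*A reference law.* The variables $m_t,\mathbf A_t,\mathbf N_t,\zeta_t$ are functions of the record alone. Define $\mathbb Q$ as follows. Generate the record with the same player, but with $y_t\sim p_{b_t}$ and $Z_t\sim\mathcal N(0,\mathbf I)$. Then draw an independent $h_{N+1}\sim\mathcal N(0,\mathbf I)$ and solve (7) backwards for $h_N,\dots,h_1$. Thus

$$h_t=\sqrt\mu\sum_{j=t}^N\alpha^{j-t}\zeta_j+\alpha^{N+1-t}h_{N+1},\qquad v_t:=-a_t(u^*)=\sqrt\nu\sum_{j=t}^N\beta^{j-t}\zeta_j. \tag{8}$$

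For the rest of the proof, $\mathbb E_t$ is expectation under $\mathbb Q$ given the record before round $t$. Estimates of random quantities are asserted with $\mathbb Q$-probability $1-o(1)$.

The vector $\zeta_t$ has conditional mean zero, even given $u_t$, and $\mathbb E_t\zeta_t\zeta_t^\dagger=\mathbf I$. Also,

$$\|\mathbf A_t\|\le\rho^{-1/2},\qquad|a_t|^2\le\sqrt T,\qquad\mathbb E_t|\mathbf A_ta_t|^2\le k,\qquad\mathbb E_t|\zeta_t|^4=O(\sqrt T). \tag{9}$$

By Lemma 3 and the Gaussian tail bound, every interval $J$ of rounds satisfies

$$\Big|\sqrt\mu\sum_{t\in J}\zeta_t\Big|\lesssim\sqrt{|J|/T}+T^{-1/4}.$$

Summation by parts in (8) gives $\max_t(|h_t|+|v_t|)\lesssim1$. Hence no signal is replaced by zero, and $|u^*-o_i|=r_1|v_1|\le\rho$. By (7), $h_t$ varies by $\lesssim T^{-1/16}$ on each interval of length at most $T^{7/8}$.

*The regret under $\mathbb Q$.* We have

$$s_t(u_t)-s_t(u^*)=\frac\theta2\big(|a_t|^2-|v_t|^2\big)+\sigma\sqrt\mu\,\big(h_t^\dagger\mathbf A_ta_t+h_t^\dagger\mathbf A_tv_t\big). \tag{10}$$

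From (8), $\mathbb E_t|h_t|^2=k$, $\ \mathbb E_t|v_t|^2\le k$, $\ \mathbb E_th_t^\dagger\mathbf A_ta_t=0$, and

$$\mathbb E_th_t^\dagger\mathbf A_tv_t=\sqrt{\mu\nu}\,\frac{1-(\alpha\beta)^{N+1-t}}{1-\alpha\beta}\operatorname{tr}\mathbf A_t.$$

Let $M=\lceil T/\sqrt{\ln T}\rceil$, so that $\alpha^M,\beta^M\to0$. The coefficient of $\operatorname{tr}\mathbf A_t$ is nonnegative, and for $t\le N-M$ it equals $2g/(1+g^2)+o(1)$.

We claim that $\sum_t(X_t-\mathbb E_tX_t)=o(T)$ when $X_t$ is any of $|h_t|^2$, $|v_t|^2$, $h_t^\dagger\mathbf A_ta_t$ and $h_t^\dagger\mathbf A_tv_t$. To see this, delete from (8) the terms of index at least $t+M$, counting $h_{N+1}$ as having index $N+1$. By Cauchy–Schwarz, this changes $X_t$ by $o(1)$ in $L^1$.

The truncated variables have bounded second moments. For $h_t^\dagger\mathbf A_ta_t$ this follows from (9) by conditioning on $u_t$. For the others it follows from (9) and Lemma 13. After centering by $\mathbb E_t$, truncated variables at least $M$ rounds apart are orthogonal. Their sum therefore has second moment $O(TM)=o(T^2)$, which proves the claim.

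The conditional variance of $|a_t|^2$ is at most $\sqrt T\,\mathbb E_t|a_t|^2$. So Lemma 3 gives

$$\sum_t|a_t|^2\ge(1-\rho)\sum_t\mathbb E_t|a_t|^2-o(T).$$

Finally, $(1+\rho)\mathbb E_t|a_t|^2=\operatorname{tr}\mathbf A_t^{-2}-\rho k$, and every eigenvalue $c$ of $\mathbf A_t$ satisfies $\frac12c^{-2}+c\ge\frac32$. Summing (10), we get

$$\sum_t\big(s_t(u_t)-s_t(u^*)\big)\ge\theta\sum_t\Big(\frac{1-\rho}2\mathbb E_t|a_t|^2+\operatorname{tr}\mathbf A_t-\frac k2\Big)-o(\theta T)\ge(1-O(\rho))\theta kN.$$

This is the required bound, because $\theta kN=\frac{2\sigma g^2}{1+g^2}\sqrt{2(1-\rho)kN\Lambda}$.

*The likelihood ratio.* Let $\varphi$ be the standard Gaussian density. Under $\mathbb Q$, the density of $h_1$ given the record is $\alpha^{-kN}\varphi(h_{N+1})$. The player's probabilities cancel in the ratio. Expanding $l$ around $b_t$ and including the Gaussian factors for $Z_t$ gives

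$$\ln\frac{d\mathbb P}{d\mathbb Q}=\ln\frac{\alpha^{kN}\varphi(h_1)}{\varphi(h_{N+1})}+\sigma\sqrt\mu\sum_th_t^\dagger\zeta_t-\frac{\sigma^2\mu}2\sum_th_t^\dagger\mathbf K_th_t+o(1), \tag{11}$$

where $\mathbf K_t=\mathbf N_t-l''(b_t,y_t)\mathbf A_ta_ta_t^\dagger\mathbf A_t$. Indeed, the cubic remainders total $\lesssim T^{-1/4}\mu\sum_t|\mathbf A_ta_t|^2\lesssim T^{-1/4}$.

We have $\mathbb E_t\mathbf K_t=\mathbf I$, $\ \mathbb E_t\|\mathbf K_t\|=O(1)$ and $\mathbb E_t\|\mathbf K_t\|^2=O(\sqrt T)$. By Doob's inequality, all partial sums of $\mu(\mathbf K_t-\mathbf I)$ have norm $\lesssim T^{-1/4}$. Split the rounds into $O(T^{1/8})$ intervals of length at most $T^{7/8}$, and compare $h_t$ with its first value on each. This gives

$$\Big|\mu\sum_th_t^\dagger(\mathbf K_t-\mathbf I)h_t\Big|\lesssim T^{1/8}T^{-1/4}+T^{-1/16}.$$

Write $W=\mu\sum_t|h_t|^2$ and $W'=kN\mu+|h_1|^2-|h_{N+1}|^2$. By (9) and Chebyshev's inequality, $\mu\sum_t|\zeta_t|^2=kN\mu+o(1)$. Squaring the recursion for $h_t$ in (7) and summing therefore yields

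$$2\sqrt\mu\sum_th_t^\dagger\zeta_t=W+W'+o(1).$$

The first term of (11) is $-W'/2+o(1)$. Hence

$$\ln\frac{d\mathbb P}{d\mathbb Q}=\frac{\sigma-1}2\,(W'-\sigma W)+o(1).$$

If $\vartheta=0$, then $\sigma=1$ and this is $o(1)$. Suppose that $\vartheta>0$. By the claim above and $\mathbb E|h_1|^2=\mathbb E|h_{N+1}|^2=k$, both $W$ and $W'$ equal $(1+o(1))kN\mu$. Since $kN\mu=2g^2(1-\rho)\Lambda$, the log-ratio is $-(1-\rho+o(1))\vartheta\Lambda$.

In both cases $d\mathbb P/d\mathbb Q\ge(1-o(1))e^{-\vartheta\Lambda}$ on an event of $\mathbb Q$-probability $1-o(1)$ on which the regret bound holds. Integrating over this event proves the lemma. ∎

### 6.3 Combining the Two Adversaries

Suppose that Theorem 1(b) fails for infinitely many $T$. Pass to a subsequence on which $H/\Lambda\to\vartheta\in[0,\infty]$.

If $\vartheta=0$, then $\Phi\sim4k\Lambda$, and we use Lemma 11 with $\vartheta=0$ and $N=T$. If $\vartheta=\infty$, then $\Phi\sim dH$, and we use Lemma 10 with $h=H$ and $N=T$.

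Otherwise, by (2), there are fixed $\vartheta_1,\vartheta_2>0$ with $\vartheta_1+\vartheta_2<\vartheta$ such that

$$\Phi_1=d\vartheta_1\Lambda,\qquad\Phi_2=k\big(1+\sqrt{1+\vartheta_2}\big)^2\Lambda$$

satisfy $\Phi_1+\Phi_2\ge(1-\rho)\Phi$. Split the horizon into parts of lengths $N_j\sim T\Phi_j/(\Phi_1+\Phi_2)$. In the first part, use Lemma 10 with $h=\vartheta_1\Lambda$. In the second, conditionally on the history, use Lemma 11 with $\vartheta_2$ and the same index $i$. The point $u^*$ is a valid comparator for both parts. With probability at least $e^{-(\vartheta_1+\vartheta_2)\Lambda}\ge2\delta$, the regret in the signals is at least

$$(1-O(\rho))\big(\sqrt{2N_1\Phi_1}+\sqrt{2N_2\Phi_2}\big)\ge(1-O(\rho))\sqrt{2T\Phi}.$$

In all three cases this last bound holds with probability at least $3\delta/2$. By (6), $R\ge(1-O(\rho))\sqrt{T\Phi/2}$ with probability greater than $\delta$, a contradiction. This proves part (b). Letting $\epsilon$ and $\rho$ tend to zero completes the proof of Theorem 1. ∎

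## 7 Conclusions and Open Problems

We have found the leading term of the minimax high-probability regret for every fixed affine dimension $d\ge2$ and every $\delta\le1/2$ with $\ln(1/\delta)\le T^{o(1)}$. Our analysis does not cover dimensions that grow with $T$, and we do not know whether the optimal constant can be attained in time polynomial in $d$. If only the ambient dimension $n\ge3$ is prescribed, Theorem 1 places the answer between its values at $d=n-1$ and $d=n$. Closing this gap is a further open problem.

## A Concentration Inequalities

Both statements concern a martingale difference sequence $X_1,\dots,X_T$. For Lemma 13, see [12, Theorem 2.12].

**Lemma 12 (Hoeffding–Azuma)** *If $|X_t|\le c$ for all $t$, then $\Pr(|\sum_tX_t|\ge a)\le2\exp(-a^2/(2Tc^2))$ for $a>0$. The same bound holds if each $X_t$ is conditionally Gaussian with variance at most $c^2$.*

**Lemma 13 (Burkholder–Rosenthal)** *For a universal constant $C$,*

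$$\mathbb E\Big(\sum_tX_t\Big)^4\le C\,\mathbb E\Big(\sum_t\mathbb E_tX_t^2\Big)^2+C\sum_t\mathbb EX_t^4.$$
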